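# Online State Exploration with Feedback: Tight Bounds for Every Subadditive Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** In online state exploration, an algorithm pays for guesses until it dominates a hidden $d$-dimensional target. If it only learns whether it has finished, the best competitive ratio is $\Theta(d)$. Im, Moseley, Xu and Zhang asked whether feedback on individual dimensions helps. We answer this for all monotone subadditive costs, without convexity. If every unsatisfied dimension is reported, the optimal ratio is $\Theta(\log d)$ deterministically and $(1+o(1))\log_2 d$ with randomization. If only $k$ are reported, it is $\Theta(\sqrt{d/k}+\log k)$. Given a prediction that is wrong in $\eta$ dimensions, the optimal ratio of a $(1+\epsilon)$-consistent algorithm is $\Theta(\log(2+\eta)+1/\epsilon)$. The method also gives a 13.82-competitive randomized non-clairvoyant algorithm for weighted completion time in every scheduling environment that permits restarts, and polynomial-time algorithms from offline coverage approximations.

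**Keywords:** Online Search · Competitive Ratio · Non-clairvoyant Scheduling · Learning-augmented Algorithms · Social Choice

## 1 Introduction

Algorithms often need an upper bound on a quantity they cannot observe, such as a demand or the length of a job. With one unknown, the standard remedy is to guess and to double after each failure. This is 4-competitive [4], meaning that it pays at most four times the cost OPT of an algorithm that knows the quantity. Im, Moseley, Xu and Zhang [11] proposed *online state exploration* as the version with $d$ unknowns. They obtained ratios linear in $d$, with and without predictions, and showed that this dependence is necessary.

Better bounds are known in non-clairvoyant scheduling, where the unknowns are job sizes and one sees which jobs have finished. Shmoys, Wein and Williamson [21] obtained ratio $O(\log d)$ for makespan on unrelated machines. When the feasible processing rates form a polytope, proportional fairness is $O(1)$-competitive for weighted completion time [10,13,14] and $O(\log d)$-competitive for makespan [18]. The polytope results rest on convexity. For weighted completion time with jobs that can only be killed and restarted, environments have been treated one at a time: a single machine [15] and identical machines [12]. Similar results hold for unweighted memory-constrained language model inference [6,7].

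**Feedback.** In [11], a failed guess does not reveal which unknown was underestimated. That paper closes by asking what such information would be worth. The scheduling results suggest a broader form of the question.

> *If failures are attributed to dimensions, does guess-and-double extend to many unknowns, however their costs interact?*

We show that it does, and we determine the competitive ratio for every number of reported dimensions.

### 1.1 Online State Exploration with Feedback

A *state* is a vector in $\mathbb N^d$, and the *join* $\mathbf u\vee\mathbf v$ is the coordinatewise maximum. We are given a cost function $f:\mathbb N^d\to[0,\infty]$ with three properties.

- (Normalization) $f(\mathbf 0)=0$, every other state costs at least 1, and for each $B<\infty$ only finitely many states cost at most $B$.
- (Monotonicity) If $\mathbf u$ dominates $\mathbf v$, then $f(\mathbf u)\ge f(\mathbf v)$.
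- (Subadditivity) $f(\mathbf u\vee\mathbf v)\le f(\mathbf u)+f(\mathbf v)$.

A target $\mathbf t\ne\mathbf 0$ of finite cost is hidden. The algorithm starts at $\mathbf u=\mathbf 0$. In each move it *plays* a state $\mathbf v$, pays $f(\mathbf v)$, and reaches $\mathbf u\vee\mathbf v$. We also allow the cumulative variant, where it reaches $\mathbf u+\mathbf v$ and $f(\mathbf u+\mathbf v)\le f(\mathbf u)+f(\mathbf v)$. Coordinate $i$ is *open* while $u_i<t_i$, and the algorithm stops when none is open. The cost of the current state never exceeds the amount paid, so $\mathrm{OPT}=f(\mathbf t)$.

Under *$k$-feedback*, an adversary names $k$ open coordinates at the start and after every move, or all of them if fewer are open. We assume *full feedback*, $k=d$, unless stated otherwise. Randomized algorithms face a target fixed in advance, and $\log$ has base 2. The number of values a coordinate can take enters none of our ratios.

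In the notation of [11], $f(\mathbf v)=\mathsf D(\mathbf 0,\mathbf v)$, and we are assuming $\mathsf D(\mathbf u,\mathbf u\vee\mathbf v)\le f(\mathbf v)$. This excludes distances that allow only one coordinate to change per move, for which $d$ moves are needed whatever the feedback. The penalty of [11] with factor $\gamma$ is, under joins, at most $\gamma$ times the largest cost played so far. It multiplies the upper bounds of Theorems 1–3 by at most $1+\gamma$, since their proofs charge the moves nondecreasing amounts.

### 1.2 Applications

**Multi-dimensional Knapsack Cover.** Items have costs and integer coverage vectors, and can be bought repeatedly until a hidden demand vector is met [11]. This is the cumulative variant in which $f(\mathbf v)$ is the cheapest cover of $\mathbf v$.

**Non-clairvoyant Scheduling with Restarts.** Coordinate $i$ is a job of hidden size $t_i$, and $f(\mathbf v)$ is the optimal makespan for sizes $\mathbf v$. Playing $\mathbf v$ means running that schedule and killing the jobs that turn out to be larger. Full feedback is automatic here.

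**Table 1.** Competitive ratios. The first three rows concern arbitrary costs $f$; the earlier bounds in these rows use no feedback.

| Setting | Earlier | This paper |
|---|---|---|
| Full feedback | $O(d)$ [11] | $\Theta(\log d)$; randomized $(1+o(1))\log d$ (Theorems 1, 2) |
| $k$-feedback | $O(d)$ [11] | $\Theta(\sqrt{d/k}+\log k)$ (Theorem 3) |
| Predictions | $O(d)$ even if correct [11] | $1+\epsilon$ if correct, else $\Theta(\log(2+\eta)+1/\epsilon)$ (Theorem 4) |
| $\sum_i w_iC_i$ with restarts | $O(1)$ in specific environments | $13.82$ in all of them (Theorem 5) |

### 1.3 Our Contributions

The contributions are of two kinds (Table 1).

- We resolve the feedback question of [11] with matching upper and lower bounds, including the leading constant for randomized algorithms.
- We give a black-box reduction from hidden demands to an offline coverage problem with known demands. It shows that the guarantees $O(\log d)$ for makespan and $O(1)$ for weighted completion time require neither convexity nor preemption.

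The reduction gives a polynomial-time $O(\log d)$-competitive algorithm for knapsack cover, improving the ratio $ed+e$ of [11]. It also gives what is, to our knowledge, the first constant-competitive kill-and-restart algorithm for weighted completion time on unrelated machines. The algorithms of Theorems 2–4 and the one with ratio 13.82 use exhaustive search.

Our starting point is to treat coordinates as voters and affordable states as candidates. This lets us use maximal lotteries [8] and the small undominated committees of Jiang, Munagala and Wang [17] (see also [3]). The existence of both is known. The algorithm of [17] is polynomial in the number of candidates, which is exponential here, so we construct the committees from an approximate offline solver instead.

## 2 Algorithms and Analysis

Section 2.1 builds the main subroutine, Sect. 2.2 proves the worst-case bounds, and Sect. 2.3 adds predictions. We write $[\mathbf x>\mathbf u]$ for $\{i:x_i>u_i\}$, and likewise for other comparisons. For weights $w_i\ge0$, let $w(S)=\sum_{i\in S}w_i$ and $W=w([d])$.

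### 2.1 Algorithmic Intuition and Framework

Suppose we knew that $\mathrm{OPT}\le B$. We would like to close half of the open coordinates at cost $O(B)$. One state of cost $B$ need not suffice: as in Condorcet's paradox, each such state may be exceeded by another in almost every coordinate. A constant number of states does suffice, and we can find them by solving only problems with known demands.

**Definition 1.** Let $\rho,\sigma\ge1$ and $\delta\ge0$. A *$(\rho,\sigma,\delta)$-solver* receives weights $w$, thresholds $\boldsymbol\theta\in\mathbb N^d$ and a budget $B$. It returns a state $\mathbf v$, with a way to play it at cost at most $\rho B$, such that
$$\sigma\, w([\mathbf v\ge\boldsymbol\theta])\ \ge\ w([\mathbf x\ge\boldsymbol\theta])-\delta W\qquad\text{whenever } f(\mathbf x)\le B .$$

Exhaustive search is a $(1,1,0)$-solver, which we call *exact*. Let $\Lambda$ be an integer bound on the entries of all states of cost at most $\rho B$.

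**Proposition 1.** *For $\alpha\in(0,1]$, a deterministic procedure $\mathrm{Cover}(w,B,\alpha)$ makes $O((\Lambda+1)\sigma/\alpha)$ solver calls and returns at most $108\sigma/\alpha$ states, each of cost at most $\rho B$. Their join $\mathbf u$ satisfies*
$$w([\mathbf x>\mathbf u])\le(\alpha+3\delta)W\qquad\text{whenever } f(\mathbf x)\le B .$$

The core of the procedure is Algorithm 1. It is a simulation and makes no moves. Each coordinate raises its threshold when the solver serves it and lowers it slowly otherwise, as in quantile estimation [19]. Every coordinate is then served in about a $1/q$ fraction of the steps. Since the solver is nearly optimal, no affordable state can reach many more thresholds than that.

**Algorithm 1.** Threshold Walk

```
Input: weights w; budget B; integer q ≥ 1.
T ← q(Λ+1); z_i ← 0 for all i.
for s = 1, ..., T do
    θ_i^s ← ⌈z_i / q⌉ for all i.
    v^s ← the solver's answer to (w, θ^s, B).
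    for all i: if v_i^s ≥ θ_i^s then z_i ← z_i + q − 1   // a hit
               else z_i ← z_i − 1.                       // a miss
m_i ← the largest integer ℓ with θ_i^s > ℓ in at least T/2 steps s.
N ← [d].
repeat 3q times
    Select the v^s maximizing w(N ∩ [v^s ≥ m]); N ← N \ [v^s ≥ m].
return the selected states and N.
```

**Lemma 1.** *Let $\mathbf u$ be the join of the states selected by Algorithm 1. Then $w(N)\le W/4$, and $w([\mathbf x>\mathbf u]\setminus N)\le(4\sigma/q+2\delta)W$ whenever $f(\mathbf x)\le B$.*

*Proof.* A miss requires $z_i\ge1$ and a hit requires $z_i\le q\Lambda$, so $0\le z_i\le T$ throughout. If coordinate $i$ has $h_i$ hits, its final counter is $qh_i-T$. Hence $h_i\le 2T/q$. Summing the solver's guarantee over the steps gives
$$\sum_s w([\mathbf x\ge\boldsymbol\theta^s])\le\sigma\sum_iw_ih_i+\delta WT\le(2\sigma/q+\delta)WT .$$
If $x_i>m_i$, then $x_i\ge\theta_i^s$ in more than $T/2$ steps. Thus $w([\mathbf x>\mathbf m])\le(4\sigma/q+2\delta)W$. Outside $N$ we have $u_i\ge m_i$, which proves the second claim.

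For the first claim, fix $i$ and an integer $\ell\ge0$, and let $\varphi=\max(z_i-q\ell,0)$. Step $s$ changes $\varphi$ by at most
$$q\cdot\mathbb 1\{v_i^s\ge\ell\}-\mathbb 1\{\theta_i^s>\ell\}.$$
Indeed, if $\theta_i^s>\ell$ then $z_i>q\ell$, so a miss subtracts 1, while a hit adds $q-1$ and has $v_i^s\ge\ell$. If $\theta_i^s\le\ell$, then $\varphi$ can grow only through a hit with $\theta_i^s=\ell$, and it grows by less than $q$.

Since $\varphi$ starts at 0 and ends nonnegative,
$$|\{s:v_i^s\ge\ell\}|\ \ge\ |\{s:\theta_i^s>\ell\}|\,/\,q .$$
Taking $\ell=m_i$ shows that $v_i^s\ge m_i$ in at least $T/(2q)$ steps. (This is trivial if $m_i=-1$.) By averaging, each selection removes at least a $1/(2q)$ fraction of $w(N)$. At the end, $w(N)\le e^{-3/2}W\le W/4$. ∎

*Proof of Proposition 1.* We use the recursion of [17]. Let $q_0$ be the least power of two that is at least $9\sigma/\alpha$. For $j=0,\dots,\log q_0$, run Algorithm 1 with $q=q_0/2^j$, and afterwards set the weights outside $N$ to zero. Return all selected states, of which there are at most $6q_0\le108\sigma/\alpha$.

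Run $j$ sees total weight at most $W/4^j$, and at most $W/(4q_0^2)$ remains at the end. By Lemma 1,
$$w([\mathbf x>\mathbf u])\le\sum_{j\ge0}\Big(\frac{4\sigma2^j}{q_0}+2\delta\Big)\frac W{4^j}+\frac W{4q_0^2}\le\Big(\frac{9\sigma}{q_0}+3\delta\Big)W\le(\alpha+3\delta)W. \qquad∎$$

### 2.2 Worst Case Algorithms

**Deterministic Algorithm**

Give the coordinates positive weights, and let $C_i$ be the total amount paid by the time $i$ closes.

**Theorem 1.** *Given a $(\rho,\sigma,\delta)$-solver with $\delta\le1/24$, Algorithm 2 with unit weights is $O(\rho\sigma\log(2d))$-competitive. With arbitrary weights, it is $O(\rho\sigma p)$-competitive for $(\sum_iw_iC_i^p)^{1/p}$, simultaneously for all $p\ge1$.*

**Algorithm 2.** Halve or Double

```
B ← 1.
while some coordinate is open do                         // one phase
    R ← the weight of the open coordinates.
    Play all states of Cover(w restricted to open coordinates, B, 1/8).
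    if the open weight exceeds R/2 then B ← 2B.
```

Combining halving with a doubled budget goes back to [21]. With $K=864\sigma$, a phase costs at most $K\rho B$. Let $A(y)$ be the amount paid until the open weight is at most $y$, and let
$$Q(y)=\min\{f(\mathbf x):w([\mathbf x<\mathbf t])\le y\}.$$
Even an algorithm that knows $\mathbf t$ must pay $Q(y)$ to get that far.

**Lemma 2.** *For all $y>0$, $\ A(y)\le4K\rho\sum_{j\ge0}Q(2^{j-2}y)$.*

*Proof.* Suppose a phase has $B\ge Q(R/4)$, and let $\mathbf x$ attain $Q(R/4)$. Let $\mathbf u$ be the join of the states played in the phase. A coordinate that stays open has $x_i<t_i$ or $x_i>u_i$. Each kind has weight at most $R/4$, the second by Proposition 1. So $B$ is doubled only when $B<Q(R/4)$. Initially $B=1\le Q(R/4)$, and $Q(R/4)$ never decreases over time. Hence every phase has $B\le2Q(R/4)$.

Now consider the phases that start with $R>y$. Those that double have budgets that are distinct powers of two below $Q(y/4)$, and these sum to at most $2Q(y/4)$. The others halve the open weight. Number them backwards from $j=0$. Phase $j$ starts with $R>2^jy$, so its budget is at most $2Q(2^{j-2}y)$. ∎

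*Proof of Theorem 1.* With unit weights, the total cost is $A(1/2)$. The sum in Lemma 2 then has at most $\log d+4$ nonzero terms, each at most OPT.

In general, $\sum_iw_iC_i^p=\int_0^\infty A(y)^p\,dy$, and the same quantity for any other strategy is at least $\int_0^\infty Q(y)^p\,dy$. Minkowski's inequality gives
$$\|A\|_p\le4K\rho\sum_{j\ge0}2^{(2-j)/p}\|Q\|_p\le32K\rho p\,\|Q\|_p. \qquad∎$$

**Remark.** The analysis uses only that closed coordinates stay closed and that playing $\mathbf v$ closes every $i$ with $v_i\ge t_i$. It remains valid if moves close further coordinates, as happens when we analyze a rounded-up target.

**The Optimal Randomized Ratio**

**Theorem 2.** *For every $f$ and $d\ge2$, some randomized algorithm has ratio $\log d+O(\sqrt{\log d})$. No randomized algorithm has ratio below $\log d-O(\log\log d)$, even for knapsack cover with unit costs and $\mathrm{OPT}=1$ known.*

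Taking $d=2^{\lceil p\rceil}$ shows that the factor $p$ in Theorem 1 is also necessary. The upper bound uses maximal lotteries.

**Lemma 3 ([8]).** *For all $w$ and $B$, there is a random state $\mathbf v$ of cost at most $B$ with $\mathbb E\,w([\mathbf x>\mathbf v])\le W/2$ whenever $f(\mathbf x)\le B$.*

*Proof.* Consider the finite zero-sum game on states of cost at most $B$ with payoff $w([\mathbf x>\mathbf v])-w([\mathbf v>\mathbf x])$. It is skew-symmetric, so its value is 0. Draw $\mathbf v$ from an optimal strategy, and note that the two weights sum to at most $W$. ∎

*Proof of Theorem 2, upper bound.* Doubling would lose a constant factor, so we raise the budget only as far as progress lags behind halving. Let $n_s$ be the number of open coordinates after $s$ moves, and set
$$\beta=\frac1{2\sqrt{\log d}},\qquad X_s=\frac{2^sn_s}{d},\qquad B_s=\max(1,X_0,\dots,X_s)^\beta .$$
After $s$ moves, play the state of Lemma 3 for budget $B_s$ and unit weights on the open coordinates.

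Let $h=\mathrm{OPT}^{1/\beta}$, and let $\tau$ be the first $s$, if any, with $B_s\ge\mathrm{OPT}$. Before $\tau$ we have $X_s<h$. Also $X_\tau\le2h$, because $X_0\le1$ and $X_{s+1}\le2X_s$. From time $\tau$ on, Lemma 3 applies to $\mathbf x=\mathbf t$, so $X_s$ is a nonnegative supermartingale. By the maximal inequality, $Y=\max(1,\sup_sX_s/(2h))$ satisfies $\Pr[Y>y]\le1/y$ for $y\ge1$.

Since $B_s\le2^{\beta s}$, the moves with $s\le\log h$ cost at most $\mathrm{OPT}/(1-2^{-\beta})\le2\,\mathrm{OPT}/\beta$ in total. A move is made only if $n_s\ge1$, which implies $2^s\le2hYd$. So there are at most $\log(4Yd)$ further moves, each of cost at most $(2Y)^\beta\,\mathrm{OPT}$. The tail bound and $\beta\le1/2$ give $\mathbb E\,Y^\beta\le1/(1-\beta)$ and $\mathbb E[Y^\beta\log Y]=O(1)$. The ratio is therefore at most
$$\frac2\beta+\frac{2^\beta}{1-\beta}\log d+O(1)=\log d+O(\sqrt{\log d}). \qquad∎$$

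*Proof of Theorem 2, lower bound.* Let $d$ be large, $r=\lfloor\log d-3\log\log d\rfloor-3$ and $M=d^3$. The items are the words $a$ of length $r+1$ over $\{0,\dots,M-1\}$, each of cost 1. Each coordinate $i$ has permutations $\pi_{i,1},\dots,\pi_{i,r+1}$ of this alphabet. Let $\nu_i(a)$ be the number with base-$M$ digits $\pi_{i,1}(a_1),\dots,\pi_{i,r+1}(a_{r+1})$, most significant first. Item $a$ covers coordinate $i$ by $(r+1)^{\nu_i(a)}$.

We choose the permutations to have the following property.

(∗) For every item $b$ and all items $a^1,\dots,a^r\ne b$, some $i$ has $\nu_i(b)>\max_j\nu_i(a^j)$.

Draw them independently and uniformly. Among the $a^j$ that first differ from $b$ at position $\ell$, let $c_\ell$ be the number of distinct letters in that position. A given $i$ works with probability $\prod_\ell(c_\ell+1)^{-1}\ge2^{-r}$. So (∗) fails with probability at most $M^{(r+1)^2}\exp(-d2^{-r})$. This is less than 1, since $d2^{-r}\ge8\log^3d$.

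Let $\mathbf t$ be the coverage vector of a uniformly random item $b$, so that $\mathrm{OPT}=1$. By (∗), no $r$ other items together cover $\mathbf t$. By Yao's principle it suffices to consider a deterministic algorithm. Stop it before its total payment would exceed $r$. It makes at most $r$ nonzero moves. Fix a cheapest cover of each state it plays. These covers use at most $r$ items in total, and the algorithm can have finished only if $b$ is among them.

Suppose the feedback before move $j$ is determined by $b_1,\dots,b_{j-1}$, as it is for $j=1$. Then so is the state after move $j$. Given these letters, different values of $b_j$ confine $t_i$ to disjoint intervals. Hence at most one value of $b_j$ leaves the status of coordinate $i$ undetermined. Except with probability $d/M$, the feedback after move $j$ is thus determined by $b_1,\dots,b_j$.

If no exception occurs, the items used are determined by $b_1,\dots,b_r$, and they include $b$ with probability at most $r/M$. The expected cost is therefore at least $r\,(1-r(d+1)/M)\ge r-1$. ∎

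**Limited Feedback**

Let $H(S,B)$ denote $\mathrm{Cover}$ with the exact solver, unit weights on $S$, budget $B$ and $\alpha=1/2$. Playing it costs at most $\kappa B$, where $\kappa=216$. If $B\ge\mathrm{OPT}$, it leaves at most half of $S$ open.

**Theorem 3.** *For $1\le k\le d$, the optimal ratio under $k$-feedback is $\Theta(\sqrt{d/k}+\log k)$, for both deterministic and randomized algorithms.*

Thus a single reported coordinate already reduces the ratio from $d$ to $\sqrt d$. The square root arises from the same balancing as in universal set cover [16].

*Proof.* For $B=1,2,4,\dots$, run the following stage.

1. Play $\mathrm{Cover}$ with the exact solver, unit weights, budget $B$ and $\alpha=\sqrt{k/d}$.
2. Repeat $\lceil2\sqrt{d/k}\rceil+\lfloor\log k\rfloor+1$ times: play $H(S,B)$, where $S$ is the set most recently named.

A stage costs $O(B(\sqrt{d/k}+\log k))$. If $B\ge\mathrm{OPT}$, at most $\sqrt{kd}$ coordinates are open after step 1. While at least $k$ are open, each repetition closes at least $k/2$. Afterwards $S$ is the whole open set, and each repetition halves it. So the first stage with $B\ge\mathrm{OPT}$ finishes.

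For the lower bound, Theorem 2 in dimension $k$, padded with zero demands, gives $\Omega(\log k)$. For the other term we may assume $d\ge16k$. Let $r$ be the largest integer with $8kr(r+1)\le d$, and form $m=4k(r+1)$ blocks of $2r$ coordinates. For every choice of one coordinate per block, there is a unit-cost item that covers these coordinates by 1. The target is a uniformly random item. The adversary scans the blocks in order, naming open coordinates, until it has named $k$ or runs out of blocks.

Draw the target coordinate of a block when the block is first scanned. While the algorithm has paid at most $r$, it has covered at most half of each block. A newly scanned block then contains an open coordinate with conditional probability at least $1/2$. This period has at most $r+1$ scans, each naming at most $k$ coordinates. So the expected number of distinct blocks scanned in it is at most $2k(r+1)=m/2$. When the algorithm finishes, all $m$ blocks have been scanned. By Markov's inequality, it pays more than $r=\Omega(\sqrt{d/k})$ with probability at least $1/2$. ∎

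### 2.3 Algorithms Leveraging Predictions

We return to full feedback and give the algorithm a predicted target $\mathbf t'$.

**Definition 2.** The *prediction error* is $\eta=|\{i:t_i\ne t_i'\}|$. An algorithm is *$c$-consistent* if it is $c$-competitive whenever $\eta=0$.

The wrong entries may be off by arbitrary amounts in either direction.

**Theorem 4.** *For every $\epsilon\in(0,1]$, some deterministic $(1+\epsilon)$-consistent algorithm has ratio $O(\log(2+\eta)+1/\epsilon)$ without knowing $\eta$. For every $\eta\ge1$, no randomized $(1+\epsilon)$-consistent algorithm does better by more than a constant factor on the instances with error at most $\eta$.*

The two terms add, whereas interleaving a robust algorithm with the prediction would multiply them. In particular, consistency $1+1/\log d$ is compatible with worst-case ratio $O(\log d)$.

*Proof of the lower bound.* Theorem 2 in dimension $\eta$, with $\mathbf t'=\mathbf 0$, gives $\Omega(\log\eta)$. The bound $\Omega(1/\epsilon)$ is known for online bidding [1], which is the case $d=1$, $f(v)=v$. We recall the argument for $\epsilon\le1/4$. If a large prediction $P$ is correct, the bids before the first bid of at least $P$ total at most $\epsilon P$ in expectation. With probability at least $1/2$ they are all below $2\epsilon P$. The algorithm then also pays at least $P$ on the target $\lceil2\epsilon P\rceil$. ∎

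For the upper bound, we first ignore consistency.

**Lemma 4.** *From any starting state, a deterministic algorithm can finish at cost $O(\log(2+\eta))\cdot\mathrm{OPT}$.*

*Proof.* For $Z=1,2,4,\dots$, run the following stage.

1. Play a state $\mathbf x$ of cost at most $Z$ that minimizes $|[\mathbf x<\mathbf t']|$. Let $n_Z$ be the number of coordinates left open.
2. Take the largest $B\in\{1,2,4,\dots,Z\}$ with $B\log(2n_B)\le Z$, if there is one. Play $H(S,B)$ on the current open set $S$, $\lfloor\log(2n_B)\rfloor$ times.

The stage costs at most $(1+\kappa)Z$. Let $B^*$ be the least power of two that is at least OPT. At $Z=B^*$, the target is a candidate in step 1. So $|[\mathbf x<\mathbf t']|\le\eta$, and hence $n_{B^*}\le2\eta$. If $\eta=0$ we are done. Otherwise, once $Z\ge B^*\log(4\eta)$, step 2 selects some $B\ge B^*$. At most $n_B$ coordinates are open, and the repetitions close them all. ∎

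*Proof of Theorem 4, upper bound.* The prediction tells us what the feedback should be, which lets us test a budget at cost $O(B)$. Call $S\subseteq[d]$ a *test for $B$* if playing $H(S,B)$ from the current state would lead to a state that is below $\mathbf t'$ on more than half of $S$. Checking this requires no move. Let $P=f(\mathbf t')$.

**Algorithm 3.** Test, Then Trust

```
B ← 1.
while 2κB ≤ εP and a test S for B exists do
    Play H(S, B).
    if the feedback differs from that of target t' then
        finish with Lemma 4 and stop.
    B ← 2B.
Play t'. If necessary, finish with Lemma 4.
```

The iterations up to budget $B$ cost at most $2\kappa B\le\epsilon P$. So the algorithm pays at most $(1+\epsilon)P$ when $\eta=0$.

In general, $B$ is doubled only if more than half of $S$ stays open, which proves $B<\mathrm{OPT}$. Hence $B\le2\,\mathrm{OPT}$ throughout, and the moves $H(S,B)$ cost $O(\mathrm{OPT})$ in total. It remains to bound $P$ when $\mathbf t'$ is played and $\eta\ge1$.

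If the loop ended because $2\kappa B>\epsilon P$, then $P\le4\kappa\,\mathrm{OPT}/\epsilon$. Otherwise no test exists. Then, for every $S$, the state that $H(S,B)$ would lead to costs at most $2\kappa B$ and reaches $\mathbf t'$ on at least half of $S$. Start with $S=[\mathbf t'>\mathbf t]$ and repeat on the remainder. This yields at most $\log(2\eta)$ states whose join with $\mathbf t$ dominates $\mathbf t'$. By subadditivity, $P\le(1+4\kappa\log(2\eta))\,\mathrm{OPT}$. ∎

## 3 Applications: Efficient Algorithms and Scheduling

The number of solver calls grows with $\Lambda$. To obtain polynomial time, we let entry $\ell\ge1$ of a state stand for the amount $2^{\ell-1}$, and entry 0 for nothing. In both polynomial-time results below, $\Lambda$ is then polynomial in the input size and $\log B$, and rounding up the target at most doubles the optimum.

### 3.1 Multi-dimensional Knapsack Cover

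**Corollary 1.** *With full feedback, multi-dimensional knapsack cover has a deterministic $O(\log(2d))$-competitive algorithm whose running time is polynomial in the input size and $\log\mathrm{OPT}$.*

Unless P = NP, this order cannot be improved even for known demands, because the problem contains set cover [5].

*Proof.* By Theorem 1, it suffices to give a polynomial-time $(4/\delta,1,\delta)$-solver for $\delta=1/24$. Let the $n$ items have costs $c_j$, and assume $W>0$. Group item $j$ into *bundles* of $\lceil B/(nc_j)\rceil$ copies. Any purchase of cost at most $B$ is contained in a multiset of bundles of cost at most $2B$.

Start with nothing. The *gain* of a bundle is the sum, over the coordinates $i$ still below their thresholds, of $w_i$ times the fraction of threshold $i$ that the bundle covers, capped at 1. While some bundle has gain per unit cost at least $\delta W/(2B)$, add it.

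Coordinate $i$ contributes at most $2w_i$ to the gains collected. So the total cost is at most $4B/\delta$, and at most $4n/\delta$ bundles are added. At the end, the bundles covering any $\mathbf x$ with $f(\mathbf x)\le B$ have total gain at most $\delta W$. Every threshold that $\mathbf x$ meets and we do not contributes at least its weight to that total. ∎

### 3.2 Non-clairvoyant Scheduling with Restarts

There are $d$ jobs with positive weights and hidden positive integer sizes. An *environment* specifies the feasible schedules for each size vector, where size 0 means that the job is absent. It is *restartable* if the following hold.

- A feasible schedule stays feasible when some jobs are deleted or finish early.
- A schedule built for guessed sizes $\mathbf v$ can be run whenever the system is idle and its jobs have been released. It completes the jobs with $t_i\le v_i$, kills the others, and leaves the system idle.

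Let $f(\mathbf v)$ be the optimal makespan, normalized as in Sect. 1.1. It is monotone and subadditive. Examples include unrelated machines, arbitrary conflict graphs, jobs that occupy several machines or resources at once, and the inference model of [6,7].

An optimal schedule needs time at least $Q(y)$ to reduce the unfinished weight to $y$. So, without release dates, every restartable environment admits ratio $(1+o(1))\log d$ for makespan by Theorem 2. It admits ratio $O(p)$ for the weighted $p$-norm of completion times by Theorem 1. For $p=1$, jobs may also arrive online.

**Theorem 5.** *Consider minimizing $\sum_iw_iC_i$ with release dates in a restartable environment. There is a 13.82-competitive randomized non-clairvoyant algorithm. Given a $(\rho,\sigma,\delta)$-solver with $\delta\le1/24$, there is a deterministic $O(\rho\sigma)$-competitive one.*

*Proof.* We use geometric phases, as in the clairvoyant frameworks of [2,9]. Fix $a\in(1,2]$, $c\ge1$ and $\xi\in[0,1)$. Phase $j\in\mathbb Z$ has budget $B_j=a^{j+\xi}$, starts at time $cB_j/(a-1)\ge B_j$, and lasts $cB_j$. It is idle if $B_j<1$. Otherwise it does the following on the jobs that are released and unfinished.

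- The randomized algorithm runs the state of Lemma 3. Here $c=1$, and we set $\lambda=1/2$.
- The deterministic algorithm runs $\mathrm{Cover}(w,B_j,1/8)$. Here $c=K\rho$, and we set $\lambda=1/4$.

Let $C_i^*$ be the completion times of an optimal schedule. Let $R_j$ be our unfinished weight at the start of phase $j$, including unreleased jobs, and let $R_j^*=w(\{i:C_i^*>B_j\})$. The jobs with $C_i^*\le B_j$ are released by the start of phase $j$, and their sizes form a state of cost at most $B_j$. Therefore
$$\mathbb E[R_{j+1}\mid\xi]\le\lambda\,\mathbb E[R_j\mid\xi]+R_j^* .$$
This also holds in idle phases, where $R_j^*=W$. Unrolling gives $\mathbb E[R_j\mid\xi]\le\sum_{\ell<j}\lambda^{j-1-\ell}R_\ell^*$. If $a\lambda<1$, it follows that
$$\mathbb E\Big[\sum_iw_iC_i\,\Big|\,\xi\Big]\le c\sum_jB_j\,\mathbb E[R_j\mid\xi]\le\frac{ca}{1-a\lambda}\sum_iw_i\sum_{\ell:\,B_\ell<C_i^*}B_\ell .$$

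For the randomized algorithm, take $\xi$ uniform and $a=11/8$. The innermost sum has mean $C_i^*/\ln a$, so the ratio is at most $a/((1-a/2)\ln a)<13.82$. For the deterministic one, take $\xi=0$ and $a=2$. The innermost sum is at most $2C_i^*$, so the ratio is at most $8K\rho$. ∎

**Corollary 2.** *On unrelated machines with known job-dependent speeds, there is a deterministic polynomial-time $O(1)$-competitive non-clairvoyant kill-and-restart algorithm for $\sum_iw_iC_i$ with release dates.*

*Proof.* Given assignment costs and a bound $B$, the polynomial-time algorithm of Shmoys and Tardos [20] finds an assignment of makespan at most $2B$ that costs no more than any assignment of makespan at most $B$. Use the thresholds as job sizes and give the real machines cost zero. Add a dummy machine on which job $i$ takes no time and costs $w_i$. Dropping the jobs assigned to it gives a $(2,1,0)$-solver, and Theorem 5 applies. ∎

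## 4 Conclusion

Feedback on individual dimensions reduces the ratio of online state exploration from linear to logarithmic for every monotone subadditive cost. The same argument removes the convexity assumption from two basic guarantees of non-clairvoyant scheduling. Several constants remain open. We have not determined the leading constant for deterministic algorithms, nor the best ratio for weighted completion time that holds in all restartable environments. The constants in our polynomial-time algorithms are large, and it would be interesting to approach $\log d$ efficiently.
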